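# Existence of Solutions in Higher Order Reduced Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher Order Reduced Rank Regression (HORRR) fits $k$ polynomials of degree $d$ in $m$ features through a coefficient tensor of rank at most $r$ in each feature mode. Such tensors form a closed set, so one expects the least squares problem to have a solution. However, the loss sees only the symmetric part of the tensor. This paper shows that, given enough features, unregularized HORRR is ill-posed for all $d,r\ge2$, with the single exception of one quadratic response. We also determine how often the failure occurs. Consider a correctly specified, centered, semi-symmetric quadratic model with Gaussian data, and let the sample size $n$ tend to infinity. If the dimensions then grow with $k(r-1)/(2m)\to\kappa$, the probability that no solution exists tends to $0$ for $\kappa<1$ and to $1/2$ for $\kappa>1$, at every noise level. A fixed ridge penalty restores existence, but with the same probability the error in the coefficient tensor is at least of order $n^{-1/8}$.

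## 1 Introduction

Least squares regression selects, from a family of prediction functions, the one closest to the data. For linear families such a function always exists. The same is true in Reduced Rank Regression, where the coefficient matrix has bounded rank. For tensors, the answer depends on the notion of rank. A best approximation of low CP rank may fail to exist [10], whereas a best approximation of low multilinear rank always exists.

Greenberg and Avron [13] introduced HORRR, which extends Reduced Rank Regression to polynomial prediction functions. They constrain the multilinear rank of the coefficient tensor, and cite the ill-posedness of CP approximation as the reason for this choice. It is natural to ask whether the choice achieves its purpose: *once tensors of lower rank are admitted, does HORRR have a solution?*

The reason for doubt is particular to HORRR. Every feature mode is contracted with the same vector, yet each mode has its own factor matrix. When two factors approach each other, a large antisymmetric core can compensate for their small difference. For example, the factor spaces $\operatorname{span}(u_1,u_2)$ and $\operatorname{span}(u_1+tw,u_2)$ produce

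$$u_2w=\frac{u_2(u_1+tw)-u_1u_2}{t}$$

for every $t\neq0$, but not for $t=0$.

In this paper we show that this mechanism makes HORRR ill-posed outside three simple families (Theorem 1). The failure does not require adversarial data. Suppose the responses are noisy quadratic functions of $r$ linear features, and we fit the correct rank. Then the probability of having no solution converges, as $n\to\infty$, to a number $\pi\le1/2$ that does not depend on the noise level. The same number is the probability that the ridge estimate converges at an exceptionally slow rate (Theorem 5).

Our main result is that $\pi$ has a sharp threshold (Theorem 13). For every fixed $r\ge2$, it jumps from $0$ to $1/2$ when the number of responses passes $2m/(r-1)$. At this point the antisymmetric part of the core has as many parameters as a factor matrix.

### 1.1 Related Work

**Closedness of Low Rank Models.** Tree tensor formats, including the Tucker format, are closed [20], while formats with cycles need not be [15]. Forms of bounded strength do not form a closed set [4], and Baily and Danelon [3] recently settled the remaining ranks, both for strength and for partition rank. The work closest to Theorem 1 is that of Arefin et al. [1] on symmetrized CP models. They prove closedness for one quadratic response, where their untied model coincides with HORRR. We show that this is an exceptional case.

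**Existence of Estimators.** De Silva and Lim [10] showed that best CP approximations fail to exist on a set of positive volume. Over the complex numbers this cannot happen [17]. Zhou et al. [19] carry CP degeneracy over to regression. Evert and De Lathauwer [12] give conditions under which a correctly specified CP fit exists for all sufficiently small noise. In our setting, reducing the noise does not help. A sharp existence threshold is known for logistic regression [7], but there the failure disappears as the sample grows. We are not aware of earlier non-existence results for HORRR.

**Gaussian Optimization Problems.** Replacing a model by its tangent cone goes back to Chernoff [9]; see [11] for singular models. The resulting problem resembles a spherical spin glass in a weak external field, which in the quadratic case can be analyzed through the eigenvalues near the spectral edge [2]. Our problem is not an eigenvalue problem. We use only global spectral estimates [5, 6], together with Gaussian integration by parts.

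## 2 Preliminaries

### 2.1 Notations and Basic Definitions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_2$ for the spectral norm. The space of antisymmetric $r\times r$ matrices is $\Lambda$, and $\nu=\binom r2$ is its dimension. Every orthonormal basis of $\Lambda$ satisfies $\sum_\alpha J_\alpha J_\alpha^T=(\nu/r)I$. Products with a tuple $A=(A_1,\dots,A_k)$ are taken entry by entry, so $\Phi A=(\Phi A_1,\dots,\Phi A_k)$.

### 2.2 Higher Order Reduced Rank Regression

For $\mathcal W\in\mathbb R^{k\times m\times\cdots\times m}$ of order $d+1$, the vector $\mathcal Wx$ is obtained by contracting the last $d$ modes with $x$. The operation is applied to matrices column by column. Let $\mathcal M$ be the set of Tucker tensors $[\![\mathcal C;U_1,\dots,U_{d+1}]\!]$ with a $k\times r\times\cdots\times r$ core. Thus the first mode is unconstrained, the others have rank at most $r$, and $\mathcal M$ is closed. Given $X\in\mathbb R^{m\times n}$, $Y\in\mathbb R^{k\times n}$ and $\lambda\ge0$, the HORRR problem [13] is

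$$\min_{\mathcal W\in\mathcal M}\ \|\mathcal WX-Y\|^2+\lambda\|\mathcal W\|^2. \tag{1}$$

### 2.3 Gaussian Matrices and Convex Functions

We use three known facts. In the first two, $\mathbf Z$ is a real symmetric $q\times q$ matrix that depends linearly on a standard Gaussian vector $\gamma$, with $\|\mathbf Z\|\le v\|\gamma\|$.

**(F1)** For every $\Theta\succ0$ and $t\ge0$, with probability at least $1-e^{-t^2}$,

$$\mathbf Z\preceq\Theta^{-1}+\mathbb E[\mathbf Z\Theta\mathbf Z]+Cv\,(q^{1/4}\log^{3/4}q+t)\,I,$$

where $C$ is universal. This is [6, Corollary 2.3] combined with Lehner's formula ([16]; see [6, Eq. (1.6)]), applied to $\mathbf Z-\Theta^{-1}-\mathbb E[\mathbf Z\Theta\mathbf Z]$. The parameters in [6] satisfy $\sigma_*\le v$ and $\tilde v^4\le v^4q$.

**(F2)** For $\operatorname{Im}\zeta>0$ we have $\|\mathbb E(\zeta-\mathbf Z)^{-1}-\mathbf F(\zeta)\|_2\le v^4q\,(\operatorname{Im}\zeta)^{-5}$ [5, Theorem 2.8]. Here $\mathbf F$ is the analytic solution of $\mathbf F^{-1}=\zeta-\mathbb E[\mathbf Z\mathbf F\mathbf Z]$ with $\zeta\mathbf F(\zeta)\to I$ at infinity [14].

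**(F3)** (Alexandrov's theorem [18, Theorem 14.25].) A convex function $M$ has a second order Taylor expansion at almost every $x$. If $\mathbf A$ is its Hessian there, then every subgradient at $x+v$ equals $\nabla M(x)+\mathbf Av+o(\|v\|)$. Moreover, $\mathbf A$ is the density of the absolutely continuous part of the distributional Hessian.

## 3 Existence of Solutions: Problem Statement

For $\lambda>0$, Problem (1) has a solution by compactness. For $\lambda=0$, if it has none, then every minimizing sequence diverges in norm. We study this possibility in two settings.

**Arbitrary Responses.** Let $\mathcal H$ be the set of maps $x\mapsto\mathcal Wx$ with $\mathcal W\in\mathcal M$. A tuple $f=(f_1,\dots,f_k)$ of forms of degree $d$ lies in $\mathcal H$ exactly when there are spaces $E_1,\dots,E_d$ of linear forms, each of dimension at most $r$, with

$$f_j\in E_1\cdots E_d:=\operatorname{span}\{\ell_1\cdots\ell_d:\ell_i\in E_i\}\quad\text{for all }j.$$

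Call $X$ *determining* if no nonzero form of degree $d$ vanishes on all its columns. A generic $X$ with enough columns is determining. In that case $\langle f,f'\rangle_n=\frac1n\sum_i f(x_i)^Tf'(x_i)$ is an inner product. Up to an additive constant, the objective in (1) is

$$n\|f-\hat f\|_n^2+\lambda\|\mathcal W\|^2, \tag{2}$$

where $f$ is the map of $\mathcal W$ and $\hat f$ is the unconstrained least squares fit. Every tuple of forms is $\hat f$ for some $Y$. Hence, for $\lambda=0$, a solution exists for all $Y$ if and only if $\mathcal H$ is closed.

**Random Responses.** Let $d=2$, $r\ge2$ and $s:=m-r\ge r$. The samples are

$$y_i=\mathcal W_{\rm true}x_i+\sigma\varepsilon_i,\qquad \mathcal W_{\rm true}=[\![\mathcal S;U_1,U,U]\!],$$

where $\sigma>0$ and all $x_i,\varepsilon_i$ are independent standard Gaussian vectors. The factors $U_1\in\mathbb R^{k\times k_0}$ and $U\in\mathbb R^{m\times r}$ have orthonormal columns, and $k_0=k$ is allowed. The core has symmetric slices $S_1,\dots,S_{k_0}$, so $\mathcal W_{\rm true}$ is semi-symmetric in the sense of [13].

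We assume the core is *nondegenerate*: for all nonzero $v,v'\in\mathbb R^r$, some $v^TS_jv'$ is nonzero. The pairs $(v,v')$ have $2r-2$ parameters up to scaling, so this holds generically when $k_0\ge2r-1$, also among cores with traceless slices.

After rotations we may write $x=(u,w)\in\mathbb R^r\times\mathbb R^s$ and assume the true map is $f^0_j(x)=u^TS_ju$, with $S_j=0$ for $j>k_0$.

## 4 Arbitrary Responses

**Theorem 1.** *Let $1\le r<m$, let $X$ be determining, and let $\lambda=0$. If $d\ge3$ is odd and $k<r$, assume also that $m\ge dr$. Then Problem (1) has a solution for every $Y$ if and only if $d=1$, or $r=1$, or $(k,d)=(1,2)$.*

*Proof.* For $d=1$ we have $\mathcal H=\mathcal M$. For $r=1$, the elements of $\mathcal H$ are $c\,\ell_1\cdots\ell_d$ with $c\in\mathbb R^k$ and unit linear forms $\ell_i$. The norm of $\ell_1\cdots\ell_d$ is bounded below by compactness. So $c$ is bounded along convergent sequences, and $\mathcal H$ is closed. For $(k,d)=(1,2)$, the set $\mathcal H$ consists of sums of $r$ products of two linear forms. These are the quadratic forms with at most $r$ positive and at most $r$ negative eigenvalues, which form a closed set [1, Proposition C.5].

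In the other cases we exhibit $f\in\overline{\mathcal H}\setminus\mathcal H$. An example remains one after appending zero responses or unused variables, since those variables can be set to zero in any representation.

*Examples in $r+1$ variables $u_1,\dots,u_r,w$.* For $t\ne0$ let $E_i=\operatorname{span}(u_1-itw,u_2,\dots,u_r)$, $i=1,\dots,d$. For $e<d$, products of $e$ distinct forms $u_1-itw$ span all forms of degree $e$ in $u_1,w$, by Lagrange interpolation. So $E_1\cdots E_d$ contains every form of degree $d$ in the ideal $(u_2,\dots,u_r)$. It also contains $\prod_i(u_1-itw)$, which tends to $u_1^d$ as $t\to0$. Therefore $\overline{\mathcal H}$ contains the following maps:

- for $d=2$, the pair $(\|u\|^2,\ u_2w)$;
- for even $d\ge4$, the single form $u_1^d+(u_2^2+\dots+u_r^2)(\|u\|^2+w^2)^{d/2-1}$;
- for odd $d\ge3$, the $r$-tuple $(u_1^d,\ u_2^d+u_2w^{d-1},\ u_3^d,\dots,u_r^d)$.

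Each of these maps depends on $w$, and its real zero set is the $w$-axis. A map with entries in $E_1\cdots E_d$ vanishes on the common kernel of each $E_i$, which is nonzero. This would force $E_i=\operatorname{span}(u_1,\dots,u_r)$ for all $i$, contradicting the dependence on $w$.

*An example in $dr$ variables, for $d\ge3$ and $k=1$.* Take variables $u,w,v^{(3)},\dots,v^{(d)}\in\mathbb R^r$, and set

$$f=\sum_{a=1}^rq_a\,v^{(3)}_a\cdots v^{(d)}_a,\qquad q_1=\|u\|^2,\qquad q_a=u_1w_a-u_aw_1\quad(a\ge2).$$

Since $q_1=\lim_{t\to0}u^T(u+tw)$ and $tq_a=u_1(u_a+tw_a)-u_a(u_1+tw_1)$, we have $f\in\overline{\mathcal H}$.

Suppose $f\in E_1\cdots E_d$. The $dr$ first partial derivatives of $f$ are nonzero and share no monomials, so they are linearly independent. Hence the space of all linear forms is the direct sum of the $E_i$. It follows that $\mathbb R^{dr}$ is spanned by vectors that are annihilated by all but one of the $E_i$. At such a vector, all derivatives of $f$ of order $d-2$ vanish. One of these derivatives is $\|u\|^2$, so all these vectors have $u=0$, a contradiction. ∎

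## 5 Random Responses: Fixed Dimensions

We now consider the random model of Section 3. Constants $c,C>0$ may depend on the core, but not on $k$ or $m$.

### 5.1 Local Coordinates

Identify a quadratic map with the triple $(T,B,D)$ given by $f_j=u^TT_ju+2w^TB_ju+w^TD_jw$, with $T_j,D_j$ symmetric. Thus $f^0=(S,0,0)$. If both feature factor spaces of $\mathcal W$ are close to the true one, its slices can be written as

$$W_j=\begin{pmatrix}I\\ \Psi+\Phi\end{pmatrix}(T_j+A_j)\begin{pmatrix}I\\ \Psi-\Phi\end{pmatrix}^T,\qquad \Psi,\Phi\in\mathbb R^{s\times r},\quad A_j\in\Lambda. \tag{3}$$

The corresponding map is

$$f=\big(T,\ \ \Psi T+\Phi A,\ \ \Psi T\Psi^T+\Phi A\Psi^T-\Psi A\Phi^T-\Phi T\Phi^T\big). \tag{4}$$

**Lemma 2.** *We have $\|\Psi S+\Phi A\|\ge c(\|\Psi\|+\|\Phi A\|)$ and $\|\Phi S\Phi^T\|\ge c\|\Phi\|^2$. The columns of the matrices $\Phi S_j\Phi^T$ together span the column space of $\Phi$.*

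*Proof.* By compactness, $\sum_j(v^TS_jv')^2\ge c\|v\|^2\|v'\|^2$. Let $\psi^T,\varphi^T$ be corresponding rows of $\Psi,\Phi$, and let $v$ be a unit vector of which $\varphi$ is a multiple. Then $(\psi^TS_j+\varphi^TA_j)v=\psi^TS_jv$. Summing squares gives $\|\Psi S+\Phi A\|\ge c\|\Psi\|$, and the first claim follows from the triangle inequality.

For the second claim, evaluate the quadratic forms $\Phi S_j\Phi^T$ at a leading left singular vector of $\Phi$. The third holds because the vectors $S_jv$ span $\mathbb R^r$ whenever $v\neq0$. ∎

Let $\mathcal T$ be the closure of the cone $\{(\dot T,\ \Psi S+\Phi A,\ -\Phi S\Phi^T)\}$, where all parameters are free.

**Lemma 3.** *(i) Suppose $\mathcal W_n\in\mathcal M$ has map $f^n=f^0+O(n^{-1/2})$. Then for large $n$ it has the form (3), with $T-S$, $\Psi$, $\Phi A$ and $\|\Phi\|^2$ all $O(n^{-1/2})$. Moreover,*

$$f^n-f^0=(T-S,\ \Psi S+\Phi A,\ -\Phi S\Phi^T)+O(1/n).$$

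*(ii) Every point of $\mathcal T$ is the limit of $\sqrt n(f^n-f^0)$ for a sequence $\mathcal W_n\to\mathcal W_{\rm true}$ in $\mathcal M$.*

*Proof.* (i) The map $f^n$ vanishes on the orthogonal complement of each feature factor space. These complements have dimension $s$, and the zero set of $f^0$ is $\{u=0\}$. So both converge to $\{u=0\}$, and (3) holds with $\Psi,\Phi\to0$. Now use (4) and Lemma 2. The first block bounds $T-S$, the second then bounds $\Psi$ and $\Phi A$, and the third then bounds $\|\Phi\|^2$.

(ii) Substitute $(S+n^{-1/2}\dot T,\ n^{-1/2}\Psi,\ n^{-1/4}\Phi,\ n^{-1/4}A)$ for $(T,\Psi,\Phi,A)$ in (3). A diagonal argument handles the closure. ∎

### 5.2 The Limiting Problem

Equip quadratic maps with the population norm

$$\mathbb E\|f(x)\|^2=\sum_j\Big(2\|T_j\|^2+4\|B_j\|^2+2\|D_j\|^2+(\operatorname{tr}T_j+\operatorname{tr}D_j)^2\Big).$$

The cone $\mathcal T$ is invariant under translation by the subspace $\mathcal L=\{(\dot T,\Psi S,0)\}$, which we now factor out.

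Let $\Pi$ be the orthogonal projection onto the complement of $\{\Psi S\}$ in $(\mathbb R^{s\times r})^k$. If tuples are viewed as $s\times kr$ matrices, $\Pi$ acts by right multiplication, and it involves only the first $k_0$ entries. By Lemma 2, $\|\Pi(\Phi A)\|\ge c\|\Phi A\|$. Set

$$\iota(D)=\big(D_j,\ \operatorname{tr}D_j/\sqrt{r+2}\big)_{j\le k},\qquad \mathsf Q(T,B,D)=\big(2\Pi B,\ \sqrt2\,\iota(D)\big).$$

Minimizing the population norm over $\mathcal L$ gives $\operatorname{dist}(f,\mathcal L)=\|\mathsf Qf\|$. For $\Phi A\neq0$, define the unit vectors

$$g(\Phi,A)=\frac{\Pi(\Phi A)}{\|\Pi(\Phi A)\|},\qquad h(\Phi)=-\frac{\iota(\Phi S\Phi^T)}{\|\iota(\Phi S\Phi^T)\|}.$$

Let $\Omega$ be the closure of the set of pairs $(g(\Phi,A),h(\Phi))$. Since $\Phi$ and $A$ can be scaled separately,

$$\mathcal K:=\mathsf Q\mathcal T=\{(ag,bh):(g,h)\in\Omega,\ a,b\ge0\}.$$

Let $(G,H)$ be a standard Gaussian vector in $(\mathbb R^{s\times r})^k\times(\mathrm{Sym}_s\times\mathbb R)^k$, and define

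$$M(G,H)=\max_{(g,h)\in\Omega}\ \langle G,g\rangle+\langle H,h\rangle.$$

The event that governs existence is

$$\mathcal N=\Big\{M(G,\beta H)\le\sqrt{1+\beta^2}\,M(G,0)\ \text{ for all }\beta\ge0\Big\},\qquad \pi:=\Pr(\mathcal N). \tag{5}$$

**Lemma 4.** *We have $\pi\le1/2$. Almost surely, $(G,H)$ has a unique nearest point $(ag,bh)$ in $\mathcal K$, and the following hold.*

1. *On $\mathcal N$, we have $a>0$ and $b=0$, and $\langle H,h'\rangle<0$ whenever $(g,h')\in\Omega$.*
2. *Off $\mathcal N$, we have $b>0$, and $h=h(\Phi)$ with $\operatorname{rank}\Phi=r$.*

*Proof.* Uniqueness holds wherever the squared distance to $\mathcal K$ is differentiable, hence almost everywhere. Also $M(G,0)>0$ almost surely, since $g$ can change sign. The nearest point lies on the ray of a unit vector of $\mathcal K$ that has maximal inner product with $(G,H)$. The unit vectors of $\mathcal K$ are $(g,\beta h)/\sqrt{1+\beta^2}$ and their limits. So $\mathcal N$ is, up to a null set, the event $b=0$.

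Given $G$, let $\Omega_G$ be the compact set of all $h'$ such that $(g',h')\in\Omega$ and $\langle G,g'\rangle=M(G,0)$ for some $g'$. Letting $\beta\to0$ in (5) shows that on $\mathcal N$ the vector $H$ lies in the polar cone of $\Omega_G$. This convex cone is contained in a half-space and is independent of $H$, so $\pi\le1/2$. Its boundary is a null set, which gives the strict inequality.

The claim about the rank is proved in Appendix A. ∎

### 5.3 The Limiting Probability

**Theorem 5.** *In the random model, the following hold as $n\to\infty$, for every $\sigma>0$.*

1. *If $\lambda=0$, the probability that Problem (1) has no solution tends to $\pi$.*
2. *Fix $\lambda>0$ and $\gamma\in(1/8,1/4)$. With probability tending to $\pi$, all solutions satisfy $\|\mathcal W-\mathcal W_{\rm true}\|>n^{-\gamma}$. With probability tending to $1-\pi$, all solutions satisfy the reverse inequality.*

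*Proof.* The inner product $\langle\cdot,\cdot\rangle_n$ converges to the population one. Also $\sqrt n(\hat f-f^0)$ converges in law to $\sigma\Xi$, where $\Xi$ is standard Gaussian for the population inner product. By (2), these two objects determine the solution set. Using Skorokhod's representation, we may assume that they converge almost surely.

We may also take $\mathsf Q\Xi$ to be the projection of $(G,H)$ on the range of $\mathsf Q$. Then $\Xi$ has a unique nearest point $\Delta\in\mathcal T$, with $\mathsf Q\Delta=(ag,bh)$ and $\Xi-\Delta\perp\mathcal L$. Fix a realization. In the rest of this proof, constants may depend on it.

Let $\mathcal W_n\in\mathcal M$ be any tensors whose objective is within $1/n$ of the infimum. By Lemma 3(ii), the upper limit of their objective (2) is at most $\sigma^2\|\Xi-\Delta\|^2+\lambda\|\mathcal W_{\rm true}\|^2$. So $\sqrt n(f^n-f^0)$ is bounded, and its limit points lie in $\mathcal T$ by Lemma 3(i). Symmetrization does not increase the norm, so $\liminf\|\mathcal W_n\|\ge\|\mathcal W_{\rm true}\|$. Uniqueness of $\Delta$ now gives $\sqrt n(f^n-f^0)\to\sigma\Delta$.

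*Off $\mathcal N$.* By Lemmas 2–4, every limit point of the bounded sequence $n^{1/4}\Phi$ has rank $r$. Since $\Phi A=O(n^{-1/2})$, we get $A=O(n^{-1/4})$, and hence $\mathcal W_n-\mathcal W_{\rm true}=O(n^{-1/4})$. The choice of $\mathcal W_n$ was arbitrary, so for large $n$ the set of near-minimizers is bounded. It is closed, so a solution exists.

*On $\mathcal N$.* Suppose the $\mathcal W_n$ are exact solutions, for infinitely many $n$. Since $a>0$, we have $\|\Phi A\|\ge cn^{-1/2}$ and $g(\Phi,A)\to g$.

Replace $(\Phi,A)$ by $(t\Phi,A/t)$ in (3). The map becomes $f^n+(t^2-1)e$, where $e=(0,0,-\Phi T\Phi^T)$. The antisymmetric part of the tensor becomes $K'/t+tK''$, where

$$K'=PAP^T,\qquad K''=\tilde\Phi TP^T-PT\tilde\Phi^T-\tilde\Phi A\tilde\Phi^T,\qquad P=\begin{pmatrix}I\\ \Psi\end{pmatrix},\quad\tilde\Phi=\begin{pmatrix}0\\ \Phi\end{pmatrix}.$$

Here $\|K'\|=(1+o(1))\|A\|$ and $\|K''\|=O(\|\Phi\|)$. The derivative of (2) at $t=1$ vanishes, so

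$$\lambda\|K'\|^2=2n\langle f^n-\hat f,e\rangle_n+O(\|\Phi\|^2).$$

Along any subsequence with $\Phi/\|\Phi\|\to\hat\Phi$, we have $(g,h(\hat\Phi))\in\Omega$. Therefore, by Lemma 4,

$$\frac{\sqrt n\,\langle f^n-\hat f,e\rangle_n}{\|\Phi\|^2}\longrightarrow-\sqrt2\,\sigma\,\|\iota(\hat\Phi S\hat\Phi^T)\|\,\langle H,h(\hat\Phi)\rangle>0.$$

Thus $\lambda\|A\|^2\ge c\sqrt n\,\|\Phi\|^2>0$ for large $n$. For $\lambda=0$ this is impossible, so eventually there is no solution. For $\lambda>0$, multiplying by $\|A\|^2$ gives $\lambda\|A\|^4\ge c\sqrt n\,\|\Phi A\|^2\ge c'n^{-1/2}$. Hence $\|\mathcal W_n-\mathcal W_{\rm true}\|\ge\|A\|\ge c''n^{-1/8}$. ∎

*Remark 6.* Large dimensions are not needed for $\pi>0$. Suppose some combination $\sum_jc_jS_j$ is positive definite. Then every $H$ near $((c_jI,0))_j$ has $\langle H,h\rangle<0$ on all of $\Omega$, which implies $\mathcal N$.

## 6 Random Responses: High Dimensions

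We now fix $r$ and the core, and assume the responses are *centered*, i.e. $\operatorname{tr}S_j=0$ for all $j$. Let $k,m\to\infty$ with $k(r-1)/(2m)\to\kappa\in(0,\infty)$. Constants may also depend on $\kappa$. Write

$$N=rs,\qquad p=(k-k_0)\nu,\qquad\mu=\sqrt N+\sqrt p,$$

so that $p/N\to\kappa$. We use three small scales,

$$\beta_0=N^{-1/100},\qquad\delta=N^{-1/200},\qquad\eta=N^{-1/250}.$$

An event has *overwhelming probability* if its complement has probability $O(N^{-t})$ for every $t$.

The plan is as follows. We show that $M(G,0)\approx\mu$, and that for small $\beta$

$$M(G,\beta H)\approx M(G,0)+\beta\chi+\beta^2\sqrt N,$$

where $\chi$ is standard normal. In (5), the coefficient $\sqrt N$ then competes with $\mu/2$. If it is smaller, the sign of $\chi$ decides the outcome. The difficulty is that the expansion is needed down to $\beta\approx N^{-1/2}$, where its terms are far smaller than the errors in the available estimates of $M$.

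### 6.1 Leading Order Estimates

Call $(\Phi,A)$ *$\epsilon$-balanced* if $\|\Phi\|=\|A\|=1$,

$$\|r\Phi^T\Phi-I\|_2\le\epsilon,\qquad\text{and}\qquad\Big|\nu\sum_{j>k_0}\langle A_j,J\rangle^2-1\Big|\le\epsilon\ \text{ for all unit }J\in\Lambda.$$

Such a pair satisfies $\sum_{j\le k_0}\|A_j\|^2\le\epsilon$ and $r\sum_{j>k_0}A_jA_j^T=I+O(\epsilon)$.

Identify $\mathbb R^{N+p}$ with the pairs $\xi=(\varphi,\alpha)\in\mathbb R^{s\times r}\times\Lambda^k$ that have $\alpha_j=0$ for $j\le k_0$. Define a symmetric matrix $\mathbf Z$ and its resolvent by

$$\xi^T\mathbf Z\xi=2\sqrt r\,\langle G,\varphi\alpha\rangle,\qquad\mathbf R_\epsilon=\big((1+\epsilon)\mu-\mathbf Z\big)^{-1}.$$

For a symmetric $r\times r$ matrix $K$ and a scalar $t$, let $K\oplus t$ be the operator $(\varphi,\alpha)\mapsto(\varphi K,t\alpha)$. The next three lemmas are proved in Appendix B.

**Lemma 7.** *With overwhelming probability, all $(g,h)\in\Omega$ and $a,b\in[0,1]$ satisfy*

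$$a\langle G,g\rangle+b\,|\langle H,h\rangle|\le\sqrt{N(a^2+2b^2)}+a\sqrt p+N^{1/3}, \tag{6}$$

*and every $(g,h)\in\Omega$ with $\langle G,g\rangle>\mu-6\delta^2\sqrt N$ comes from a $C\delta$-balanced pair.*

**Lemma 8.** *Let $\epsilon\in[N^{-1/20},\eta]$ be deterministic, and set $\theta=(4Np)^{1/4}\sqrt\epsilon$. With overwhelming probability, $\|\mathbf Z\|_2\le\mu+N^{1/3}$, and for all $K,t$,*

$$\operatorname{tr}\big(\mathbf R_\epsilon(K\oplus t)\big)=\frac{\operatorname{tr}K}{r}(\sqrt N-\theta)+t(\sqrt p-\theta)+O\big(\epsilon\sqrt N(\|K\|+|t|)\big).$$

*In particular, $0\prec\mathbf R_\epsilon\preceq C(\epsilon\sqrt N)^{-1}I$.*

**Lemma 9.** *With overwhelming probability, $M(G,0)\ge\mu-CN^{-1/40}\sqrt N$.*

Let $\mathcal E$ be the event that the conclusions of these lemmas hold, with $\epsilon=\eta$ in Lemma 8. Let $\Omega_\circ\subset\Omega$ be the compact set of points that come from $\frac12$-balanced pairs. Define $M_\circ$ like $M$, with the maximum taken over $\Omega_\circ$.

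On $\mathcal E$ we have $|\langle H,h\rangle|\le2\sqrt N$ throughout $\Omega$. So for $0\le\beta\le\beta_0=\delta^2$, every maximizer in $M(G,\beta H)$ has $\langle G,g\rangle\ge M(G,0)-4\delta^2\sqrt N$. It therefore comes from a $C\delta$-balanced pair, and

$$M(G,\beta H)=M_\circ(G,\beta H)\qquad\text{on }\mathcal E,\text{ for }0\le\beta\le\beta_0. \tag{7}$$

### 6.2 Local Expansion

**Lemma 10.** *There is a constant $C_*$ such that $\|h-h'\|\le C_*\|g-g'\|$ for all $(g,h),(g',h')\in\Omega_\circ$.*

*Proof.* Let $(\Phi,A)$ and $(\Phi',A')$ be the corresponding pairs, and let $\epsilon=\|g-g'\|$. Every unit $J\in\Lambda$ equals $\sum_{j>k_0}c_jA_j$ with $\sum c_j^2\le2\nu$. Taking the same combination of the entries of $g$ and $g'$ shows that $\Phi J$ is within $C\epsilon$ of $\Phi'\Lambda$.

Write $\Phi=\Phi'F+\Phi^\perp$ with $\Phi'^T\Phi^\perp=0$. Then $\Phi^\perp J$ and the symmetric part of $FJ$ are $O(\epsilon)$ for all unit $J\in\Lambda$. The first bound gives $\Phi^\perp=O(\epsilon)$.

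If $F_0J$ is antisymmetric for all $J\in\Lambda$, then $v^TF_0Jv=0$ for all $v$ and $J$. So $F_0^Tv$ is always parallel to $v$, and $F_0$ is scalar. By linearity, the second bound puts $F$ within $C\epsilon$ of a scalar matrix. As both $\Phi$ and $\Phi'$ have unit norm, $\Phi=\pm\Phi'+O(\epsilon)$. Finally, $h$ is even, and by Lemma 2 it is $C$-Lipschitz on the unit sphere. ∎

Fix a $C\delta$-balanced pair $(\Phi,A)$. Define the subspace

$$\mathcal V=\Big\{(\varphi,\alpha)\in\mathbb R^{N+p}:\ \Phi^T\varphi=0,\ \ \sum_jA_j\otimes\alpha_j=0\Big\},$$

which has codimension at most $r^2+\nu^2$. For $\xi=(\varphi,\alpha)\in\mathcal V$ with $\|\xi\|^2\le\delta$, let

$$\omega(\xi)=\big(g(\Phi+\varphi,A+\alpha),\ h(\Phi+\varphi)\big)\in\Omega_\circ.$$

Let $\mathbf J=(\mathbf J_g,\mathbf J_h)$ be the derivative of $\omega$ at $0$. Let $\mathbf R$ be the inverse of the compression of $\mathbf R_\eta^{-1}$ to $\mathcal V$. Both are extended by zero on $\mathcal V^\perp$.

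**Lemma 11.** *We have $\|\mathbf J\|_2\le C$, and*

$$\tfrac12\big(\omega(\xi)-\omega(-\xi)\big)=(t_1\mathbf J_g\xi,\ t_2\mathbf J_h\xi)\quad\text{with scalars }t_i=1+O(\|\xi\|^2). \tag{8}$$

*On $\mathcal E$, for $x=(G,\beta H)$ with $0\le\beta\le\beta_0$,*

$$\tfrac12\langle x,\ \omega(\xi)+\omega(-\xi)\rangle\ge\langle x,\omega(0)\rangle-\tfrac12\,\xi^T\mathbf R_\eta^{-1}\xi. \tag{9}$$

*Whenever the conclusion of Lemma 8 holds for $\epsilon=\eta$,*

$$\operatorname{tr}(\mathbf J_g\mathbf R\mathbf J_g^T)=\mu+O(\sqrt{\eta N}),\qquad\operatorname{tr}(\mathbf J_h\mathbf R\mathbf J_h^T)=2\sqrt N+O(\sqrt{\eta N}). \tag{10}$$

*Proof.* The numerator of $g$ is $\Pi(\Phi A)+\Pi(\varphi A)+\Phi\alpha+\varphi\alpha$. These four terms are orthogonal by the definition of $\mathcal V$. By balance, the first three have squared norms $1/r$, $\|\varphi\|^2/r$ and $\|\alpha\|^2/r$, up to factors $1+O(\delta)$. The last has squared norm at most $\|\xi\|^4$.

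So the denominator is even in $\xi$, and its ratio to its value at $0$ is $1+\frac12(1+O(\delta))\|\xi\|^2$. This gives the first half of (8), with $\|\mathbf J_g\xi\|^2=(1+O(\delta))\|\xi\|^2$. On $\mathcal E$, the even part of $\langle G,g\rangle$ is at least

$$\langle G,g(\Phi,A)\rangle-\tfrac12\mu\|\xi\|^2+\tfrac12\xi^T\mathbf Z\xi-C\delta\sqrt N\|\xi\|^2.$$

In the numerator of $h$, the odd term $\varphi S\Phi^T+\Phi S\varphi^T$ is traceless. It is orthogonal to the even terms $\Phi S\Phi^T$ and $\varphi S\varphi^T$. So this denominator is also even, and it changes by a factor $1+O(\|\xi\|^2)$. This gives the second half of (8).

By (6), $|\langle H,\iota(\varphi S\varphi^T)\rangle|\le C\sqrt N\|\varphi\|^2$. Hence the even part of $\beta\langle H,h\rangle$ changes by $O(\beta_0\sqrt N\|\xi\|^2)$. Since $\beta_0$ and $\delta$ are $o(\eta)$, all errors are absorbed by $\frac12\eta\mu\|\xi\|^2$. This proves (9).

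Since the responses are centered, $\operatorname{tr}(\Phi S_j\Phi^T)=O(\delta)$. Therefore

$$\|\mathbf J_h\xi\|^2=\frac{2\|\varphi S\Phi^T\|^2}{\|\iota(\Phi S\Phi^T)\|^2}=\langle\varphi,\varphi K\rangle+O(\delta\|\xi\|^2),\qquad K=\frac{2r\sum_jS_j^2}{\|S\|^2}.$$

Note that $\operatorname{tr}K=2r$. Finally, $\mathbf R_\eta^{-1/2}\mathbf R\mathbf R_\eta^{-1/2}$ is the orthogonal projection onto $\mathbf R_\eta^{-1/2}\mathcal V$. So $0\preceq\mathbf R\preceq\mathbf R_\eta$, and $\mathbf R_\eta-\mathbf R$ has bounded rank. Now (10) follows from Lemma 8. ∎

### 6.3 The Threshold

Let $(g_0,h_0)$ maximize $\langle G,g\rangle$ over $\Omega_\circ$. It is almost surely unique: $g_0$ is the gradient of a convex function of $G$, and it determines $h_0$ by Lemma 10. Then $\chi=\langle H,h_0\rangle$ is standard normal. Define

$$\rho(\beta)=M_\circ(G,\beta H)-M_\circ(G,0)-\beta\chi.$$

This function is convex and nonnegative, and $\rho(0)=0$.

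Lemma 11 bounds $\rho$ from below. For an upper bound we must also control jumps of the maximizer. The idea is that integration by parts bounds the total sensitivity to $G$ by about $\mu$. By (10), local motion already accounts for nearly all of it.

**Proposition 12.** *Fix $\epsilon>0$. With probability tending to one, for all $0<\beta\le\beta_0$,*

$$(1-\epsilon)\sqrt N\,\beta^2\le\rho(\beta)\le(1+\epsilon)^2\sqrt N\,\beta\max(\beta,1/N).$$

*Proof.* **Lower bound.** Apply Lemma 11 at $(g_0,h_0)$. Maximality gives $\mathbf J_g^TG=0$. The matrix $\mathbf J_h\mathbf R\mathbf J_h^T$ and the hypotheses of (10) depend only on $G$. Given such a $G$, the variable $q=H^T\mathbf J_h\mathbf R\mathbf J_h^TH$ has variance $O(1/\eta)$. By Chebyshev's inequality, $q=2\sqrt N+O(\sqrt{\eta N})$ except with probability $O(1/(\eta^2N))$.

Take $\xi=\beta\mathbf R\mathbf J_h^TH$. Then $\|\xi\|^2\le\beta^2\|\mathbf R\|_2\,q\le C\beta_0^2/\eta\le\delta$. Equations (8) and (9) give $\rho(\beta)\ge(1-C\delta)\beta^2q-\frac12\beta^2q$. So with probability at least $1-\sqrt\eta$,

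$$\rho(\beta)\ge(1-C\sqrt\eta)\,\beta^2\sqrt N\qquad\text{for all }\beta\le\beta_0. \tag{11}$$

**Upper bound in expectation.** Let $\mathbf W=C_*^2I\oplus(-I)$, acting on the two arguments of $M_\circ$. By Lemma 10, this quadratic form is nonnegative on differences of points of $\Omega_\circ$. We claim that the distribution

$$\mathfrak m=C_*^2\Delta_GM_\circ-\Delta_HM_\circ$$

is a nonnegative measure, where $\Delta_G,\Delta_H$ are the Laplacians in the two arguments.

To see this, smooth the maximum as in the proof of the Sudakov–Fernique inequality [8]. Consider $\tau^{-1}\log\int e^{\tau\langle x,\omega\rangle}\,d\omega$, for a probability measure with support $\Omega_\circ$. Its Hessian is $\frac\tau2$ times an average of matrices $(\omega-\omega')(\omega-\omega')^T$, so it has nonnegative trace against $\mathbf W$. These functions converge locally uniformly to $M_\circ$ as $\tau\to\infty$, which proves the claim. By (F3), $\mathfrak m$ dominates the measure with density $\operatorname{tr}(\mathbf W\mathbf A)\ge0$, where $\mathbf A$ is the pointwise Hessian of $M_\circ$.

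Fix $0<\beta\le\beta_0$. Suppose that $\mathcal E$ holds and that (F3) applies at $x=(G,\beta H)$. Use Lemma 11 at the maximizer for $x$. For small $v$, take $\xi=\mathbf R\mathbf J^Tv$ and bound $M_\circ(x\pm v)\ge\langle x\pm v,\omega(\pm\xi)\rangle$. By (8) and (9),

$$\tfrac12\big(M_\circ(x+v)+M_\circ(x-v)\big)\ge M_\circ(x)+\tfrac12v^T\mathbf J\mathbf R\mathbf J^Tv+o(\|v\|^2).$$

Thus $0\preceq\mathbf A-\mathbf J\mathbf R\mathbf J^T\preceq\mathbf A$, and the range of the middle matrix lies in the range of $\mathbf A$. Maximizers are subgradients, so (F3) shows that each $\mathbf Av$ is a limit of rescaled differences of points of $\Omega_\circ$. Hence $\mathbf W$ is nonnegative on the range of $\mathbf A$. By (10),

$$\operatorname{tr}(\mathbf W\mathbf A)\ge\operatorname{tr}(\mathbf W\mathbf J\mathbf R\mathbf J^T)\ge C_*^2\mu-2\sqrt N-C\sqrt{\eta N}.$$

Let $\phi_t$ be the density of $(G,\sqrt tH)$, where $t=\beta^2$. Since $\mathcal E$ has overwhelming probability,

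$$\int\phi_t\,d\mathfrak m\ge C_*^2\mu-2\sqrt N-C\sqrt{\eta N}.$$

On the other hand, integration by parts gives

$$\int\phi_t\,\Delta_GM_\circ=\mathbb E\langle G,\nabla_GM_\circ(G,\sqrt tH)\rangle\le\mathbb EM(G,0)\le\mu+2N^{1/3}.$$

The last step uses (6) on $\mathcal E$, and $M(G,0)\le\|G\|$ off $\mathcal E$. Combining the two bounds with the heat equation,

$$\frac d{dt}\,\mathbb EM_\circ(G,\sqrt tH)=\frac12\int\phi_t\,\Delta_HM_\circ\le(1+C\sqrt\eta)\sqrt N.$$

Integrating from $0$ yields

$$\mathbb E\rho(\beta)\le(1+C\sqrt\eta)\,\beta^2\sqrt N. \tag{12}$$

**Uniform upper bound.** The nonnegative variable $\rho(\beta)/(\beta^2\sqrt N)$ has mean at most $1+C\sqrt\eta$ by (12). By (11), its shortfall below $1$ has mean $O(\sqrt\eta)$. So its excess over $1$ also has mean $O(\sqrt\eta)$, and it exceeds $1+\epsilon$ with probability $O(\sqrt\eta/\epsilon)$.

Take a union bound over the $O(\log N)$ points $\beta_0(1+\epsilon)^{-i}$ that are at least $1/N$. Since $\rho(\beta)/\beta$ is nondecreasing, the upper bound for all $\beta$ follows. ∎

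**Theorem 13.** *Fix $r\ge2$ and a nondegenerate core with traceless slices. Let $k,m\to\infty$ with $k(r-1)/(2m)\to\kappa\in(0,\infty)$. Then the limiting probability $\pi$ of Theorem 5 satisfies*

$$\pi\longrightarrow\begin{cases}0,&\kappa<1,\\ 1/2,&\kappa>1.\end{cases}$$

*Proof.* On $\mathcal E$ we have $M(G,0)=(1+\sqrt\kappa+o(1))\sqrt N$. By (7), uniformly in $0<\beta\le\beta_0$,

$$M(G,\beta H)-\sqrt{1+\beta^2}\,M(G,0)=\beta\chi+\rho(\beta)-\Big(\frac{1+\sqrt\kappa}2+o(1)\Big)\beta^2\sqrt N. \tag{13}$$

Suppose $\kappa<1$, and choose $\epsilon$ with $1-\epsilon>(1+\sqrt\kappa)/2$. Since $\beta_0\sqrt N\to\infty$, Proposition 12 shows that (13) is positive at $\beta=\beta_0$ with probability tending to one. Hence $\pi\to0$.

Suppose $\kappa>1$, and choose $\epsilon$ with $(1+\epsilon)^2<(1+\sqrt\kappa)/2$. By Proposition 12, with probability tending to one, (13) is at most $\beta\big(\chi+(1+\epsilon)^2N^{-1/2}\big)$ for all $\beta\le\beta_0$.

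For $\beta\ge\beta_0$, apply (6) with $(a,b)=(1,\beta)/\sqrt{1+\beta^2}$:

$$\frac{M(G,\beta H)}{\sqrt{1+\beta^2}}\le\sqrt{N(1+b^2)}+\sqrt{p(1-b^2)}+N^{1/3}\le\mu-\frac{b^2}2(\sqrt p-\sqrt N)+N^{1/3}.$$

Here $b^2\ge\frac12N^{-1/50}$, so by Lemma 9 the right side is less than $M(G,0)$.

Thus $\mathcal N$ holds whenever $\chi<-(1+\epsilon)^2N^{-1/2}$, outside an event of vanishing probability. This gives $\liminf\pi\ge1/2$, and $\pi\le1/2$ by Lemma 4. ∎

## 7 Conclusions

A closed set of coefficient tensors need not give a closed set of prediction functions. For HORRR it does so only in a few cases, and the failure is statistically significant. With many responses, a correctly specified semi-symmetric quadratic model has no least squares fit about half of the time, however small the noise. A fixed ridge penalty turns this failure into slow convergence of the coefficients.

There is a simple remedy. Semi-symmetric tensors are determined by their prediction functions, so Problem (1) restricted to them has a solution for every determining $X$. This supports the semi-symmetric variant discussed in [13].

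Several cases remain open. Theorem 1 does not cover odd $d\ge3$ with $k<r<m<dr$. Theorem 13 lets $n$ tend to infinity first, and it treats neither $\kappa=1$ nor uncentered responses. We have not determined the probability of non-existence for $d\ge3$.

## Appendix A: Rank of the Nearest Point

We complete the proof of Lemma 4. To a point $(B,\iota(D))\in\mathcal K$ attach the matrix $\mathbf D=[D_1\ \cdots\ D_k]$. Let $\mathcal K_\ell$ be the semialgebraic set of points with $\operatorname{rank}\mathbf D=\ell$. By Lemma 2, it suffices to show that for $0<\ell<r$ the nearest point almost surely avoids $\mathcal K_\ell$.

For $\Phi$ of rank $r$, write its SVD as $\Phi=\sum_a\sigma_al_ae_a^T$, with $\sigma_{a+1}=t_a\sigma_a$ and $0<t_a\le1$. Then

$$\Phi A_j=\sum_{a<b}\alpha_{jab}\big(l_ae_b^T-t_a\cdots t_{b-1}\,l_be_a^T\big),\qquad\alpha_{jab}=l_a^T\Phi A_je_b. \tag{14}$$

A point $z\in\mathcal K_\ell$ is a limit of points $\mathsf Q(0,\Phi A,-\Phi S\Phi^T)$ with $\Phi$ of rank $r$. By Lemma 2, the parameters $(l,e,\sigma_1,t,\alpha)$ stay bounded. So $z$ is given by the same formulas, with $\sigma_\ell>0$ and $t_\ell=0$.

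These formulas give a point of $\mathcal K$ whenever all $t_a$ are nonzero, of either sign, and hence by continuity for all real $t_a$. Varying $t_\ell$ therefore gives a smooth two-sided curve in $\mathcal K$ through $z$.

We claim its velocity is not tangent to $\mathcal K_\ell$. Otherwise, since $l_{\ell+1}^T\mathbf D=0$, the row $l_{\ell+1}^T\dot{\mathbf D}$ would lie in the row space of $\mathbf D$. This means that for some vector $v$,

$$(\sigma_\ell e_{\ell+1}-\Phi^Tv)^TS_j\Phi^T=0\quad\text{for all }j.$$

Nondegeneracy gives $\sigma_\ell e_{\ell+1}=\Phi^Tv\in\operatorname{span}(e_1,\dots,e_\ell)$, a contradiction.

Partition $\mathcal K_\ell$ into finitely many smooth semialgebraic strata. Suppose $z$ is nearest to $x$ and lies in a stratum of dimension $i$. Then $x-z$ is orthogonal to the stratum and to the curve, which gives $i+1$ independent linear conditions. So the semialgebraic set of such pairs $(z,x)$ has dimension smaller than that of the space of all $x$. Its projection to $x$ is a null set. ∎

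## Appendix B: Proofs of the Leading Order Estimates

### B.1 Proof of Lemma 7

By continuity, and compactness of the set of balanced pairs, we may assume $(g,h)$ comes from a pair with $\|\Phi\|=\|A\|=1$ and $\operatorname{rank}\Phi=r$. Let $L\in\mathbb R^{s\times r}$ hold the left singular vectors of $\Phi$.

The first $k_0$ entries of $g$ form a matrix $LB_0$, with $B_0\in\mathbb R^{r\times k_0r}$. The others lie in the $\nu$-dimensional space $\Phi\Lambda$, so

$$g_j=\sum_{\alpha=1}^\nu V_{j\alpha}LB_\alpha\qquad(j>k_0),$$

where $V\in\mathbb R^{(k-k_0)\times\nu}$ has orthonormal columns and $LB_\alpha\in\Phi\Lambda$. The matrix parts of $h$ are $LR_jL^T$, $j\le k_0$, with $R_j$ symmetric. We have $\sum_{\alpha=0}^\nu\|B_\alpha\|^2=1$ and $\sum_j\|R_j\|^2\le1$. With overwhelming probability, the $k_0$ scalar parts of $h$ contribute at most $N^{1/4}$ to $\langle H,h\rangle$.

**The upper bound.** Fix $a\in[0,1]$, $b\in[-1,1]$ and the matrices $B_\alpha,R_j$. Let $G_0$ collect the first $k_0$ entries of $G$, and let $H_j$ denote the matrix parts of $H$. Consider the following quadratic form in unconstrained variables $(L,V,t)$:

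$$F=a\,t\langle G_0,LB_0\rangle+a\sum_{j>k_0}\sum_{\alpha=1}^\nu V_{j\alpha}\langle G_j,LB_\alpha\rangle+b\sum_{j\le k_0}\langle H_j,LR_jL^T\rangle.$$

Its matrix satisfies the hypothesis of (F1) with $v\le C$. Set

$$P=\sum_{\alpha=0}^\nu B_\alpha B_\alpha^T,\qquad O=\big(\langle B_\alpha,B_{\alpha'}\rangle\big)_{\alpha,\alpha'\ge1},$$

so that $\operatorname{tr}P=1$ and $\operatorname{tr}O=1-\|B_0\|^2$. When $L,V$ have orthonormal columns and $t=1$, the identity $\mathbb EH_j^2=\frac{s+1}2I$ gives

$$\Gamma_1:=\mathbb E\,(\nabla_LF)^T\nabla_LF=a^2sP+2b^2(s+1)\sum_jR_j^2,$$

$$\Gamma_2:=\mathbb E\,(\nabla_VF)^T\nabla_VF=a^2(k-k_0)\,O,\qquad\mathbb E(\partial_tF)^2\le1.$$

Apply (F1) with $\Theta(L,V,t)=\big(2L(\Gamma_1+I)^{-1/2},\ 2V(\Gamma_2+I)^{-1/2},\ t\big)$. The matrix of $F$ maps $(L,V,t)$ to $\frac12\nabla F$. So with probability at least $1-e^{-\sqrt N}$, all $L,V$ with orthonormal columns satisfy

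$$F(L,V,1)\le\operatorname{tr}\Gamma_1^{1/2}+\operatorname{tr}\Gamma_2^{1/2}+CN^{1/4}\log N. \tag{15}$$

The parameters $(a,b,B,R)$ range over a compact set of fixed dimension. On the event $\|(G,H)\|\le N^2$, both sides of (15) change by $o(1)$ when the parameters move by $N^{-10}$. A union bound over a net makes (15) uniform in them. Now (6) follows from the Cauchy–Schwarz bounds $\operatorname{tr}\Gamma_1^{1/2}\le\sqrt{r\operatorname{tr}\Gamma_1}$ and $\operatorname{tr}\Gamma_2^{1/2}\le\sqrt{\nu\operatorname{tr}\Gamma_2}$.

**Balance.** For $(a,b)=(1,0)$, the right side of (15) is at most

$$\mu-\tfrac12\sqrt N\,\big\|P^{1/2}-I/\sqrt r\big\|^2-\tfrac12\sqrt p\,\big\|O^{1/2}-I/\sqrt\nu\big\|^2+N^{1/3}.$$

So if $\langle G,g\rangle>\mu-6\delta^2\sqrt N$, then $P$ and $O$ are within $C\delta$ of $I/r$ and $I/\nu$. Consequently $\|B_0\|^2\le C\delta$, and the matrices $\sqrt\nu\,LB_\alpha$, $\alpha\ge1$, are within $C\delta$ of an orthonormal basis of $\Phi\Lambda$.

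The sum of $EE^T$ over an orthonormal basis $\{E\}$ of $\Phi\Lambda$ does not depend on the basis. Computing it in the normalized basis from (14), we obtain

$$\Big|P_{11}-\frac1\nu\sum_{b=2}^r\frac{\sigma_1^2}{\sigma_1^2+\sigma_b^2}\Big|\le C\delta.$$

Every summand is at least $\frac12$, while $P_{11}$ is within $C\delta$ of $\frac1r=\frac{r-1}{2\nu}$. Hence $\sigma_b/\sigma_1\ge1-C\delta$ for all $b$, that is, $\|r\Phi^T\Phi-I\|_2\le C\delta$.

It follows that $J\mapsto\sqrt r\,\Phi J$ is an isometry up to a factor $1\pm C\delta$. Let $\tau=\|\Pi(\Phi A)\|$, so that $\Phi A_j=\tau g_j$ for $j>k_0$. The operator $\sum_{j>k_0}g_j\otimes g_j$ on $\Phi\Lambda$ has the same eigenvalues as $O$. So all eigenvalues of $\sum_{j>k_0}A_j\otimes A_j$ on $\Lambda$ lie in $(1\pm C\delta)\,r\tau^2/\nu$.

Lemma 2, applied to the first $k_0$ entries, gives $\sum_{j\le k_0}\|A_j\|^2\le C\tau^2\|B_0\|^2\le C\delta$. Since $\|A\|=1$, we get $|r\tau^2-1|\le C\delta$, and the pair is $C\delta$-balanced. ∎

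### B.2 Proof of Lemma 8

The matrix $\mathbf Z$ is block off-diagonal, and satisfies the hypotheses of (F1) and (F2) with $v\le C$. Using $\sum_\alpha J_\alpha J_\alpha^T=(\nu/r)I$, we find

$$\mathbb E\|\mathbf Z(\varphi,0)\|^2=p\|\varphi\|^2,\qquad\mathbb E\|\mathbf Z(0,\alpha)\|^2=N\|\alpha\|^2.$$

Hence $\mathbb E[\mathbf Z(c_1I_N\oplus c_2I_p)\mathbf Z]=pc_2I_N\oplus Nc_1I_p$. Applying (F1) with $\Theta=N^{-1/2}I_N\oplus p^{-1/2}I_p$ gives the norm bound, since the spectrum of $\mathbf Z$ is symmetric.

The solution in (F2) is $\mathbf F=\frac{m_1}NI_N\oplus\frac{m_2}pI_p$, where $m_1(\zeta-m_2)=N$ and $m_2(\zeta-m_1)=p$. Explicitly,

$$m_{1,2}(\zeta)=\frac{\zeta^2\pm(N-p)-\sqrt{(\zeta^2-\mu^2)(\zeta^2-\mu^2+4\sqrt{Np})}}{2\zeta}.$$

At $\zeta=(1+\epsilon)\mu$ these equal $\sqrt N-\theta$ and $\sqrt p-\theta$, up to $O(\epsilon\sqrt N)$.

By linearity it suffices to treat finitely many pairs $(K,t)$ with $\|K\|+|t|\le1$. Move $\zeta$ to $\zeta'=\zeta+i\epsilon^3\mu$. This changes $m_1$, $m_2$ and, given the norm bound, the trace in question by $O(\epsilon\sqrt N)$.

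At $\zeta'$, (F2) determines the expected trace up to $O(N^{-1/2}\epsilon^{-15})=O(N^{1/4})$. As a function of $G$, the trace has Lipschitz constant $O(\sqrt N(\epsilon^3\mu)^{-2})=O(1)$. Since $N^{1/4}\le\epsilon\sqrt N$, Gaussian concentration completes the proof. ∎

### B.3 Proof of Lemma 9

Let $\epsilon=N^{-1/20}$, and suppose the conclusion of Lemma 8 holds at $\epsilon$ and $2\epsilon$. Given $G$, draw a centered Gaussian vector $\xi=(\varphi,\alpha)$ with covariance

$$\Sigma=\mathbf R_\epsilon-\mathbf R_{2\epsilon}=\epsilon\mu\,\mathbf R_\epsilon\mathbf R_{2\epsilon}\succ0.$$

By Lemma 8, $r\,\mathbb E\varphi^T\varphi=\tau I+O(\epsilon\sqrt N)$, where $\tau=(\sqrt2-1)(4Np)^{1/4}\sqrt\epsilon$. The entries of $\varphi^T\varphi$ have variance at most $C\|\Sigma\|_2\operatorname{tr}\Sigma\le C/\epsilon$. Also

$$\mathbb E\,\xi^T\mathbf R_\epsilon^{-1}\xi=\epsilon\mu\operatorname{tr}\mathbf R_{2\epsilon}\le C\epsilon N.$$

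By the inequalities of Chebyshev and Markov, some $\xi$ satisfies both

$$r\varphi^T\varphi=\tau\big(I+O(\sqrt\epsilon)\big)\qquad\text{and}\qquad\xi^T\mathbf R_\epsilon^{-1}\xi\le C\epsilon N\le C'\sqrt{\epsilon N}\,\|\xi\|^2.$$

The first relation gives $2\sqrt r\,\|\varphi\alpha\|\le(1+C\sqrt\epsilon)\|\xi\|^2$. The second gives $\xi^T\mathbf Z\xi\ge(\mu-C\sqrt{\epsilon N})\|\xi\|^2>0$. Therefore

$$M(G,0)\ge\langle G,g(\varphi,\alpha)\rangle=\frac{\xi^T\mathbf Z\xi}{2\sqrt r\,\|\varphi\alpha\|}\ge\mu-C\sqrt{\epsilon N}.\qquad∎$$
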